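# Attracting Cycles of the Douglas-Rachford Method for $p$-Spheres with $p>2$ and Eccentric Ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Lindstrom, Sims, Schneider and Skerritt conjectured that the Douglas-Rachford operator for a $p$-sphere with $p>2$ and a line not parallel to an axis has at most one pair of periodic points, and that these repel. We disprove this for every $p>2$: for each sufficiently large $q$, an open set of off-centre secant lines has an attracting cycle of period $q$. For $p\ge4$ there are attracting cycles for lines through the centre as well. We also show that an ellipse of large axis ratio $b$ and a suitable line through its centre have at least a constant times $b^{4/3}(\log b)^{-2/3}$ coexisting attracting cycles.

## 1 Introduction and Preliminaries

The Douglas-Rachford method [8, 11] searches for a point common to two closed sets. For a closed subset $C$ of Euclidean space, let $P_C$ be the nearest point projection and $R_C:=2P_C-I$ the reflection.

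**Definition 1 (Douglas-Rachford method).** Given closed sets $A,B$ and a point $z_0$, the iterates are
$$z_{n+1}\in T_{A,B}(z_n),\qquad T_{A,B}:=\tfrac12(I+R_BR_A).$$
The points $P_A(z_n)$ are their *shadows*.

When $A$ and $B$ are convex and intersect, the shadows converge to a feasible point. The model nonconvex problem is a circle and a secant line. For this problem Borwein and Sims [6] proved local convergence, and Aragón Artacho and Borwein [1] found explicit domains of attraction. Benoist [4] then proved convergence from every point off the axis of symmetry perpendicular to the line.

Borwein, Lindstrom, Sims, Schneider and Skerritt [5] extended the local result to ellipses and $p$-spheres and explored the global behavior by computer; see also the survey [10]. For ellipses they found attractive periodic points whose number and periods seemed to grow with the eccentricity. For $p$-spheres with $p>2$ their experiments led to the following.

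**Conjecture ([5, Section 3]).** If $p>2$ and the line is parallel to neither axis, then apart from fixed points there is at most one pair of periodic points, and these repel.

We show that the circle is the only $p$-sphere with $2\le p<\infty$ for which the method succeeds from almost every starting point for every secant line.

**Definition 2 (Attracting cycles).** A *$q$-cycle* is a periodic orbit $z_0,\dots,z_q=z_0$ of least period $q\ge2$. Suppose $T$ is single valued and $C^1$ near its points. The cycle is *attracting* if all eigenvalues of $D(T^q)(z_0)$ have modulus less than $1$, and a *source* if all have modulus greater than $1$.

An attracting cycle captures an open set of starting points. Theorem 1 produces such cycles for every $p>2$, using lines that are nearly parallel to an axis and, for large periods, nearly tangent to the sphere. Theorem 2 treats lines through the centre, for which we obtain attraction when $p\ge4$. Theorem 3 proves the growth observed for ellipses, at a polynomial rate.

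Cycling in other nonconvex problems is well known. Bauschke and Noll [3] constructed limit cycles, and Giladi and Rüffer [9] observed attractive periodic orbits numerically for a line and a union of two lines. Our cycles are perturbations of rational rotations. Such rotations occur on the singular line of the circle [6] and in the analysis of a hyperplane and a doubleton by Bauschke, Dao and Lindstrom [2]. The one-step relation (2) below is due to Dao and Tam [7, Lemma 3.5], up to the order of the reflections.

### 1.1 Notation

For $p>2$ and $b>1$ put
$$S_p:=\{(u,v):|u|^p+|v|^p=1\},\qquad E_b:=\{(u,v):u^2/b^2+v^2=1\}.$$
We write either curve as $A=\{v=\pm g(u)\}$ with $g\ge0$. Our lines are
$$L=L(\theta,\alpha):=\{u\sin\theta+v\cos\theta=\alpha\},$$
and $L_m$ denotes $L(\theta,0)$ with $\cot\theta=m>0$. The pair $(E_b,L_m)$ is congruent to the pair with the same name in [5]. We abbreviate $T_{A,L}$ to $T$.

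We also use the orthonormal *line coordinates*
$$x=u\cos\theta-v\sin\theta,\qquad y=u\sin\theta+v\cos\theta-\alpha,$$
in which $L=\{y=0\}$. In these coordinates, if $P_A(x,y)=(x',h)$, then
$$T(x,y)=(x',\,y-h).\tag{1}$$

### 1.2 Computation of cycles

We avoid computing projections by taking the shadows as unknowns. Let $\sigma_n\in\{\pm1\}$, $u_n$ and $y_n$ be $q$-periodic sequences, with $g(u_n)>0$. The point $a_n:=(u_n,\sigma_ng(u_n))\in A$ has line coordinates
$$x_n:=u_n\cos\theta-\sigma_ng(u_n)\sin\theta,\qquad h_n:=u_n\sin\theta+\sigma_ng(u_n)\cos\theta-\alpha.$$
In all our applications $\delta_n:=\cos\theta-\sigma_ng'(u_n)\sin\theta$ is close to $1$. Near $a_n$ the curve is then a $C^2$ graph $y=f(x)$, and we set
$$\tau_n:=f'(x_n)=\frac{\sin\theta+\sigma_ng'(u_n)\cos\theta}{\delta_n},\qquad \kappa_n:=-f''(x_n)y_n=-\frac{\sigma_ng''(u_n)y_n}{\delta_n^3}.$$
Let $z_n$ be the point with line coordinates $(x_n,y_n)$. The *cycle equations* are
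$$x_n-x_{n-1}=\tau_ny_n,\qquad y_{n-1}-y_n=h_n.\tag{2}$$

**Lemma 1.** If (2) holds, then $z_{n-1}$ lies on the normal to $A$ at $a_n$. Suppose also that $P_A(z_{n-1})=\{a_n\}$ and $1+\tau_n^2+\kappa_n\ne0$. Then $T(z_{n-1})=z_n$, the maps $T$ and $P_A$ are single valued and $C^1$ near $z_{n-1}$, and
$$DT(z_{n-1})^{-1}=G_n:=\begin{pmatrix}1+\kappa_n&-\tau_n\\ \tau_n&1\end{pmatrix}.$$

*Proof.* In line coordinates, (2) says that $z_{n-1}-a_n=y_n(-\tau_n,1)$, which is normal to $A$. If $a_n$ is the nearest point, then (1) gives $T(z_{n-1})=z_n$.

By uniqueness and compactness, all nearest points to a point $z$ close to $z_{n-1}$ are close to $a_n$. Hence every $z'\in T(z)$ is close to $z_n$. The normality condition gives $G(z')=z$, where
$$G(x,y):=(x-f'(x)y,\ y+f(x)).$$
Since $DG(z_n)=G_n$ has determinant $1+\tau_n^2+\kappa_n\neq0$, the inverse function theorem shows that $T=G^{-1}$ locally. Finally, $P_A(z)=(x',f(x'))$, where $x'$ is the first coordinate of $T(z)$. ∎

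Since $T=I-P_A+P_LR_A$, an attracting cycle obtained from Lemma 1 persists under small movements of $L$.

We will solve (2) by perturbing the following model. For coprime integers $0<r<q$, let $j_n\in\{0,\dots,q-1\}$ be the residue of $-nr$ modulo $q$, and put
$$\alpha_0:=1-\frac{2r}q,\qquad \eta_n:=\frac{2j_n+1-q}{q},\qquad \sigma_n:=\begin{cases}-1,&j_{n-1}<r,\\ +1,&j_{n-1}\ge r.\end{cases}\tag{3}$$
Directly from these definitions,
$$\sum_{n=1}^q\eta_n=0,\qquad \eta_{n-1}-\eta_n=\sigma_n-\alpha_0,\qquad \sigma_n(\eta_{n-1}+\alpha_0)\ge\frac1q.\tag{4}$$
Exactly $r$ of any $q$ consecutive signs are negative, so $(\sigma_n)$ has least period $q$.

## 2 The case of a $p$-sphere and a line

**Theorem 1.** Let $p>2$, and let $q$ be an integer with
$$q\ \ge\ 1+e^2\,2^{1/(p-2)}.\tag{5}$$
For all sufficiently small $\theta>0$ there is $\alpha(\theta)$, tending to $1-2/q$ as $\theta\to0$, with the following property. For every line $L$ in a neighborhood of $L(\theta,\alpha(\theta))$, the operator $T_{S_p,L}$ has an attracting $q$-cycle none of whose shadows lies on $L$. If $p>4$, the same holds for every $q\ge2$.

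These lines cross the sphere and are parallel to neither axis, so both assertions of the conjecture fail for every $p>2$.

The idea is as follows. Projection onto a convex curve contracts tangentially at points outside the curve and expands at points inside, by an amount governed by the curvature. On our cycles the inside points have the greater total distance from the curve, which favors expansion. However, the curvature of $S_p$ vanishes at $(0,\pm1)$, so its relative variation near these points is large. We position the cycle so that the outside points see more curvature than the inside points.

Throughout this section $s:=p-2$, and we use (3) with $r=1$:
$$\sigma_1=-1,\qquad \sigma_2=\dots=\sigma_q=1,\qquad \eta_n=\frac{q+1-2n}{q}\quad(1\le n\le q).$$
The function $g(u)=(1-|u|^p)^{1/p}$ is $C^2$ near $0$, with
$$g(0)=1,\qquad g'(u)=O(|u|^{s+1}),\qquad g''(u)=-(p-1)|u|^sg(u)^{1-2p}.\tag{6}$$
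Limits are taken as $\theta\to0^+$ with $p$ and $q$ fixed.

### 2.1 Stability at small angles

**Lemma 2.** Suppose that for all small $\theta>0$ the equations (2) have a solution such that
$$\alpha\to\alpha_0,\qquad y_n\to\eta_n,\qquad u_n/\theta\to U_n^0\in\mathbb R.$$
Then, for small $\theta$, the points $z_n$ form a $q$-cycle of $T$ with no shadow on $L$. The matrix $M:=G_1\cdots G_q$ satisfies
$$\log\det M=(q+o(1))\theta^2+(p-1)(\Sigma+o(1))\theta^s,\qquad \Sigma:=\sum_{n=1}^q\sigma_n\eta_n|U_n^0|^s.\tag{7}$$
The cycle is attracting if $\det M>1$ and is a source if $\det M<1$.

*Proof.* In $(u,v)$ coordinates, $z_{n-1}$ tends to $(0,v_*)$, where $v_*=\eta_{n-1}+\alpha_0$ is nonzero and has sign $\sigma_n$ by (4). The unique point of $S_p$ nearest to $(0,v_*)$ is $(0,\sigma_n)$. For $|v_*|\ge1$ this holds because $S_p\subset\{|v|\le1\}$. For $|v_*|<1$ it holds because $S_p$ misses the open Euclidean unit disc.

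Since $g''(0)=0$, the function $u\mapsto\|z_{n-1}-(u,\sigma_ng(u))\|^2$ is strictly convex on a fixed interval about $0$ for all small $\theta$. By the preceding paragraph, all nearest points to $z_{n-1}$ eventually lie on the corresponding arc. As $u_n$ is a critical point, $P_{S_p}(z_{n-1})=\{a_n\}$.

By (6),
$$\tau_n=\theta+o(\theta),\qquad \kappa_n=(p-1)\big(\sigma_n\eta_n|U_n^0|^s+o(1)\big)\theta^s.$$
Lemma 1 therefore applies, and $D(T^q)(z_0)=M^{-1}$. The numbers $\eta_1,\dots,\eta_q$ are distinct, so the least period is $q$ and $h_n=y_{n-1}-y_n\ne0$. Taking logarithms in $\det M=\prod(1+\tau_n^2+\kappa_n)$ gives (7).

Now expand the product $M$. Every term of an off-diagonal entry contains a factor $\tau_n$, and every term of $M_{22}-1$ contains at least two. Hence
$$M-I=\begin{pmatrix}o(1)&-q\theta+o(\theta)\\ q\theta+o(\theta)&O(\theta^2)\end{pmatrix},\qquad \det(M-I)=q^2\theta^2+o(\theta^2)>0.$$
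If the eigenvalues of $M$ are not real, both have modulus $\sqrt{\det M}$. If they are real, they are close to $1$, and they lie on the same side of $1$ because $\det(M-I)>0$. In either case both lie outside the unit circle when $\det M>1$, and both lie inside when $\det M<1$. ∎

### 2.2 Off-centre lines

*Proof of Theorem 1.* Write $u_n=\theta U_n$ and impose $U_q=0$. This leaves the $2q$ unknowns $U_1,\dots,U_{q-1},y_1,\dots,y_q,\alpha$. Divide the first equation of (2) by $\theta$. By (6), the resulting system converges, in $C^1$ on bounded sets of the unknowns, to the affine system
$$(U_n-\sigma_n)-(U_{n-1}-\sigma_{n-1})=y_n,\qquad y_{n-1}-y_n=\sigma_n-\alpha.\tag{8}$$

The linear part of (8) is invertible. Indeed, in the homogeneous system the sum of the second equations gives $\alpha=0$, so $y_n$ is constant. The sum of the first equations gives $y_n=0$, and then $U_n=U_q=0$.

Put $w_n:=\eta_1+\dots+\eta_n=n(q-n)/q$. The solution of (8) is $\alpha=\alpha_0$, $y_n=\eta_n$ and
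$$U_1^0=-(1+1/q),\qquad U_n^0=w_n\quad(2\le n\le q).$$
By the implicit function theorem with a continuous parameter, (2) has solutions converging to this one. Thus Lemma 2 applies. If $p>4$, the term $q\theta^2$ dominates in (7), and the cycle attracts for every $q\ge2$.

For general $p>2$ it suffices to prove that $\Sigma>0$. For $1\le n\le q-1$ we have $w_n=w_{q-n}$ and $\eta_n+\eta_{q-n}=2/q$, so
$$\sum_{n=1}^{q-1}\eta_nw_n^s=\frac1q\sum_{n=1}^{q-1}w_n^s.$$
Using $w_q=0$ and $\eta_1=w_1=1-1/q$, we obtain
$$\Sigma=\Big(1-\frac1q\Big)\left[\frac1{q-1}\sum_{n=1}^{q-1}w_n^s-\Big(1-\frac1q\Big)^s-\Big(1+\frac1q\Big)^s\right].\tag{9}$$
Stirling's inequality $q!\ge\sqrt{2\pi q}\,(q/e)^q$, together with $q>e^2$, gives
$$\prod_{n=1}^{q-1}w_n=\frac{(q!)^2}{q^{q+1}}\ge2\pi\Big(\frac q{e^2}\Big)^q\ge\Big(\frac q{e^2}\Big)^{q-1}.$$
By the inequality of arithmetic and geometric means, the bracket in (9) is at least $(q/e^2)^s-2(1+1/q)^s$. This is positive because (5) gives
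$$\frac{q^2}{q+1}>q-1\ge e^22^{1/s}.$$
The cycle therefore attracts, and it persists for nearby lines. ∎

For $p=3$ the bracket in (9) equals $(q+1)/6-2$, so every period $q\ge12$ occurs. The same sum $\Sigma$ controls stability in higher dimensions.

**Corollary 1.** Let $p>2$ and $d\ge2$, and let $q$ satisfy (5). Let $A$ be the unit $p$-sphere in Euclidean $\mathbb R^d$. There is a hyperplane $H$ meeting the open unit $p$-ball such that $T_{A,H}$ has an attracting $q$-cycle.

*Proof.* Let $\Pi$ be the plane spanned by $(1,\dots,1,0)$ and $(0,\dots,0,1)$. In orthonormal coordinates, $A\cap\Pi$ is the curve $\omega|u|^p+|v|^p=1$, with $\omega=(d-1)^{1-p/2}$. For this curve the construction above is unchanged, apart from a factor $\omega$ in $g''$ and in the second term of (7). Take the resulting line $L\subset\Pi$ and put $H:=L+\Pi^\perp$.

The normals to $A$ at points of $\Pi$ lie in $\Pi$, and the nearest point argument of Lemma 2 holds verbatim in $\mathbb R^d$. So the planar cycle is a cycle of $T_{A,H}$.

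Near $a_n$, write $A$ as $y=f(x,w)$ with $w\in\Pi^\perp$. As in Lemma 1, the local inverse of $T_{A,H}$ is
$$(x,w,y)\mapsto(x-yf_x,\ w-y\nabla_wf,\ y+f).$$
Since $\nabla_wf(x,0)=0$, its derivative at $z_n$ has two diagonal blocks, $G_n$ and $I-y_n\nabla_w^2f$. Implicit differentiation shows that the second is $(1+\kappa_n')I$, where
$$\kappa_n'=(p-1)(d-1)^{-s/2}\big(\sigma_n\eta_n|U_n^0|^s+o(1)\big)\theta^s.$$
As $\Sigma>0$, we have $\prod(1+\kappa_n')>1$ for small $\theta$. The cycle thus attracts in the directions of $\Pi^\perp$ as well. ∎

### 2.3 Lines through the centre

The pictures in [5] use central lines, so we consider these separately.

**Theorem 2.** Let $p>2$. For all sufficiently small $\theta>0$, the operator for $S_p$ and $L(\theta,0)$ has a $2$-cycle $\{z,-z\}$, with $z\to(0,\frac12)$ as $\theta\to0$. It is attracting if $p\ge4$ and a source if $2<p<4$.

*Proof.* Take $q=2$ and $\alpha=0$, and look for a solution with $u_2=-u_1=\theta U$ and $y_2=-y_1$. By symmetry, (2) reduces to $2x_2=\tau_2y_2$ and $-2y_2=h_2$. After division of the first equation by $\theta$, this system converges in $C^1$ to
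$$2(U-1)=y_2,\qquad -2y_2=1.$$
Its nondegenerate solution $y_2=-\frac12$, $U=\frac34$ persists for small $\theta$. Lemma 2 applies with $\Sigma=-(3/4)^s$, and
$$\log\det M=(2+o(1))\theta^2-(p-1)\big((3/4)^{p-2}+o(1)\big)\theta^{p-2}.$$
For small $\theta$ this is positive if $p>4$ and negative if $p<4$. At $p=4$ it equals $\big(2-\frac{27}{16}+o(1)\big)\theta^2>0$. ∎

**Remark 1.** The conjecture also fails for a central line when $2<p<3$. The curvature of $S_p$ is
$$\frac{(p-1)|uv|^{p-2}}{(|u|^{2p-2}+|v|^{2p-2})^{3/2}}.$$
The numerator is largest and the denominator smallest at the diagonal points. These have norm $R=2^{1/2-1/p}$ and curvature $(p-1)/R$. By Blaschke's rolling theorem, the internally tangent discs of radius $R/(p-1)>R/2$ lie within the $p$-ball. Let $L$ be a diagonal. For $y$ near $R/2$, the points with line coordinates $(0,y)$ and $(0,y-R)$ then project uniquely to $(0,R)$ and $(0,-R)$. By (1), $T$ interchanges them, giving a continuum of $2$-cycles.

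## 3 Line and ellipse

A long ellipse is nearly flat all the way between its intersections with a suitable central line. Along this stretch the height of the line passes through every value $\alpha_0$, measured relative to the half-width of the ellipse. Many of the models (3) can therefore be realized at once.

**Theorem 3.** There are absolute constants $c_0\in(0,1)$ and $Q_0$ such that the following hold for $T=T_{E_b,L_m}$.

1. If $0<r<q$ are coprime, $q^3\le c_0m^2$ and $q\le c_0b^2/m^2$, then $T$ has an attracting $q$-cycle with exactly $r$ points in $\{v<0\}$.
2. If $Q\ge Q_0$, $Q^2\log Q\le c_0m^2$ and $Q\le c_0b^2/m^2$, then $T$ has at least $Q^2/6$ distinct attracting cycles of period at most $Q$.

No shadow of any of these cycles lies on $L_m$.

### 3.1 Realizing one fraction

We need estimates that are uniform in $q$. For a $q$-periodic sequence $w$, write $\|w\|_\infty$ for its maximum norm, $\bar w$ for its mean, and $(\Delta w)_n:=w_n-w_{n-1}$. Let $Jw$ be the sequence of mean zero with $\Delta Jw=w-\bar w$. Any two indices are at most $q/2$ steps apart, so
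$$\|Jw\|_\infty\le q\|w\|_\infty.$$
For the model (3), put $B(r/q):=\|J^2\eta\|_\infty$.

**Proposition 1.** There is an absolute constant $c\in(0,1)$ such that, if $0<r<q$ are coprime and
$$q\big(q+B(r/q)\big)\le cm^2,\qquad qm^2\le cb^2,\tag{10}$$
then $T_{E_b,L_m}$ has an attracting $q$-cycle with exactly $r$ points in $\{v<0\}$ and no shadow on $L_m$.

*Proof.* All implied constants are absolute, and $c$ is taken sufficiently small. Put $t:=\tan\theta=1/m$, $\varepsilon:=t^2$, $\lambda:=m^2/b^2$ and $B:=B(r/q)$. Then (10) reads
$$\varepsilon(q+B)\le c/q,\qquad \lambda\le c/q.$$
In particular $m$ is large and $2m\le b/2$. On $[-2m,2m]$ the function $g(u)=\sqrt{1-u^2/b^2}$ satisfies
$$\tfrac12\le g\le1,\qquad g'=O(\lambda t),\qquad g''=O(\lambda\varepsilon).\tag{11}$$
By the intermediate value theorem there is $u_*\in[-m,m]$ with $tu_*=-\alpha_0g(u_*)$. Write $\gamma:=g(u_*)$.

*Solving the cycle equations.* Let $K$ be the compact convex set of pairs $(\xi,W)$ of $q$-periodic sequences with $\|\xi\|_\infty\le1/(2q)$ and $\|W\|_\infty\le1$. For such a pair define
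$$Y:=\eta+\xi,\qquad U:=-\Delta\eta+J\eta+W,\qquad u_n:=u_*+t\gamma U_n,\qquad y_n:=\gamma Y_n\cos\theta.$$
Then $\|Y\|_\infty\le1$ and $\|U\|_\infty\le q+3$. Hence $|u_n-u_*|=O(tq)=O(\sqrt c)$, so $|u_n|\le2m$. By (11),
$$\rho_n:=\sigma_n\Big(\frac{g(u_n)}\gamma-1\Big)=O(\lambda\varepsilon q)=O(c\varepsilon),\qquad \mu_n:=\frac{\tau_n}t-1=O(\lambda)=O(c/q).$$
In this notation,
$$x_n=\cos\theta\,\big[u_*+t\gamma(U_n-\sigma_n-\rho_n)\big],\qquad h_n=\gamma\cos\theta\,\big[\sigma_n-\alpha_0+\varepsilon U_n+\rho_n\big].$$
Since $-\Delta\eta=\sigma-\alpha_0$, the equations (2) are equivalent to
$$\Delta W=\xi+\mu Y+\Delta\rho,\qquad -\Delta\xi=\varepsilon U+\rho,\tag{12}$$
where products of sequences are taken termwise.

Consider the continuous map $(\xi,W)\mapsto(\xi^*,W^*)$ on $K$ given by
$$\xi^*:=-J(\varepsilon U+\rho)-\overline{\mu Y},\qquad W^*:=J(\xi+\mu Y)+\rho-\bar\rho-\bar\rho/\varepsilon.$$
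Since $JU=-\eta+J^2\eta+JW$, we have
$$\|\xi^*\|_\infty\le\varepsilon(1+B+q)+q\|\rho\|_\infty+\|\mu\|_\infty=O(c/q),\qquad \|W^*\|_\infty\le\tfrac12+O(c).$$
The map therefore sends $K$ into itself, and Brouwer's theorem gives a fixed point. There, taking means shows that $\bar\xi=-\overline{\mu Y}$ and $\bar U=\overline W=-\bar\rho/\varepsilon$. So both $\xi+\mu Y$ and $\varepsilon U+\rho$ have mean zero. Applying $\Delta$ to the fixed point equations now gives (12).

*Identifying the projections.* The $v$-coordinate of $z_{n-1}$ is
$$y_{n-1}\cos\theta-x_{n-1}\sin\theta=\gamma\cos^2\theta\,\big[\alpha_0+\eta_{n-1}+\xi_{n-1}+O(\varepsilon q)\big].$$
The last two terms in the bracket total at most $1/(2q)+O(c/q)<1/q$ in modulus. By (4), this coordinate has sign $\sigma_n$, as does that of $a_n$.

Let $D:=\operatorname{diag}(b^{-2},1)$ in $(u,v)$ coordinates. Since $z_{n-1}$ is on the normal at $a_n$, we have $z_{n-1}=a_n+\nu Da_n$ for some $\nu$. Comparing $v$-coordinates gives $\nu>-1$. If $a_n+w\in E_b$ with $w\neq0$, then $2\langle Da_n,w\rangle=-\langle Dw,w\rangle$, and so
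$$\|z_{n-1}-a_n-w\|^2-\|z_{n-1}-a_n\|^2=\|w\|^2+\nu\langle Dw,w\rangle>0.$$
Thus $a_n$ is the unique nearest point.

*Attraction.* We have $\tau_n^2=\varepsilon(1+O(c))$, and $\kappa_n=O(c\varepsilon)$ by (11). For $w=(w_1,w_2)$,
$$\|G_nw\|^2=(1+\tau_n^2)\|w\|^2+(2\kappa_n+\kappa_n^2)w_1^2-2\kappa_n\tau_nw_1w_2\ge(1+\varepsilon/2)\|w\|^2.$$
By Lemma 1, $(z_n)$ is a periodic orbit, and $DT$ is a strict contraction at each of its points.

The signs of the $v$-coordinates show that the least period is $q$ and that exactly $r$ points lie in $\{v<0\}$. Finally, $|Y_{n-1}-Y_n|\ge2/q-1/q>0$, so $h_n\ne0$. ∎

### 3.2 Counting the fractions

**Lemma 3.** For $q\ge2$ we have $B(r/q)\le q^2/24$, and
$$\sum_{\substack{0<r<q\\ \gcd(r,q)=1}}B(r/q)\le\frac{q^2\log q}{6}.$$

*Proof.* If $\zeta^q=1$ and $\zeta\ne1$, then $\sum_{j=0}^{q-1}j\zeta^j=q/(\zeta-1)$. Discrete Fourier expansion therefore gives
$$\eta_n=\sum_{h=1}^{q-1}\beta_h\,e^{-2\pi ihrn/q},\qquad |\beta_h|=\frac1{q\sin(\pi h/q)}\le\frac1{2\min(h,q-h)}.$$
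The operator $\Delta$ multiplies the $h$th term by a number of modulus $2|\sin(\pi hr/q)|$. Hence
$$B(r/q)\le\sum_{h=1}^{q-1}\frac1{8\min(h,q-h)\sin^2(\pi hr/q)}.$$
The first bound follows from the classical identity
$$\sum_{j=1}^{N-1}\frac1{\sin^{2}(\pi j/N)}=\frac{N^2-1}3.$$

For the second, fix $h$ and let $k=\gcd(h,q)$. As $r$ runs through the units modulo $q$, the residue $hr$ is a nonzero multiple of $k$ and takes each value at most $k$ times. So $\sum_r\sin^{-2}(\pi hr/q)\le k(q/k)^2/3\le q^2/3$. It remains to note that $\sum_h1/\min(h,q-h)\le4\log q$. ∎

*Proof of Theorem 3.* Take $c_0=c/3$. Part 1 follows from Proposition 1, since $q(q+q^2/24)\le q^3$.

For part 2, recall that there are $(3/\pi^2+o(1))Q^2$ reduced fractions in $(0,1)$ with denominator at most $Q$. Choose $Q_0\ge3$ so that there are at least $Q^2/4$ whenever $Q\ge Q_0$. By Lemma 3, the sum of $B$ over these fractions is at most $Q^3(\log Q)/6$. Hence at most $Q^2/12$ of them have $B>2Q\log Q$.

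At least $Q^2/6$ fractions remain, and each satisfies
$$q(q+B)\le3Q^2\log Q\le cm^2,\qquad qm^2\le cb^2.$$
Proposition 1 gives an attracting cycle for each. These cycles are distinct, since $r/q$ is the proportion of the cycle lying in $\{v<0\}$. ∎

**Corollary 2.** Let $b$ be sufficiently large.

1. For $m=b^{3/4}$, the operator $T_{E_b,L_m}$ has attracting cycles of every period $q$ with $2\le q\le c_0\sqrt b$.
2. For $m=b^{2/3}(\log b)^{1/6}$, it has at least $\frac16c_0^2\,b^{4/3}(\log b)^{-2/3}$ attracting cycles.

*Proof.* For the first claim use Theorem 3(1) with $r=1$. For the second use Theorem 3(2) with $Q=c_0b^2/m^2=c_0b^{2/3}(\log b)^{-1/3}$, noting that $Q^2\log Q\le c_0^2m^2$. ∎

## 4 Closing Remarks

The local convergence theorem of [5] cannot be upgraded to almost-everywhere convergence for all secant lines, either for a $p$-sphere with $p>2$ or for a sufficiently eccentric ellipse. By Benoist's theorem, the range $p>2$ in Theorem 1 cannot include its endpoint.

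The $p$-sphere cycles would be easy to miss in an experiment. Their multipliers tend to $1$ as the angle shrinks, and at $p=2.1$ condition (5) asks for a period of at least $7568$.

Several questions remain. We have not shown that the least attracting period must grow exponentially in $1/(p-2)$. We have not decided the conjecture restricted to central lines for $3\le p<4$. Finally, we have no upper bound on the number of attracting cycles for an ellipse, and do not know whether it is always finite.
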